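# Information Monitoring under a Politeness Constraint: High-Precision Schedules in Quasi-Polynomial Time for Piecewise-Polynomial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client must place $n$ probes of an information source, at least $\delta\ge 0$ time units apart, so as to minimize expected obsolescence. Eckstein, Gal, and Reiner solve this problem on a grid of $N$ times with additive error $O(1/N)$. Even with the fastest known grid algorithm, their guarantee requires work exponential in the number of correct bits.

We remove this exponential dependence when the update intensity and user importance are explicitly given rational piecewise polynomials, of any degree. Let $L$ be the encoding length of the data, and let $B=n+L+q$. Our deterministic algorithm finds a feasible schedule whose cost is within $2^{-q}$ of the continuous-time global optimum. It uses $B^{O(\log^2 n)}$ bit operations, or $B^{O(\log n)}$ when $\delta=0$. No convexity, uniqueness, or nondegeneracy assumption is needed. For positive piecewise-constant data with $m$ pieces and $\delta=0$, a second algorithm finds an exact optimum with $O(mn^2)$ arithmetic operations, comparisons, and square roots.

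## 1 Introduction

A client that keeps a copy of a remote resource often learns of changes only by probing the server. Servers tolerate a limited number of probes, so the client must decide when to spend them. The best times depend on when updates are likely and on when fresh information matters most.

Eckstein, Gal, and Reiner [7] formulate this decision as a nonconvex optimization problem. They restrict the probes to a grid of $N$ times and solve the restricted problem by dynamic programming. This takes $O(nN^2)$ time, apart from evaluating integrals. They prove that a uniform grid whose step divides $\delta$ adds $O(1/N)$ to the optimal cost [7, Propositions 5 and 8, Corollary 9].

For $\delta=0$, an algorithm of Chi and Lian [4] now solves the grid problem in $O(N\log n)$ time. However, guaranteeing error $2^{-q}$ by the $O(1/N)$ bound still takes a grid of order $2^q$. General real-algebraic methods [3] are polynomial in $q$ but exponential in $n$.

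Our main result, Theorem 10, avoids both exponentials. For piecewise-polynomial data of encoding length $L$, it attains error $2^{-q}$ in time
$$(n+L+q)^{O(\log^2 n)},$$
with exponent $O(\log n)$ if $\delta=0$. To our knowledge, no earlier bound for this problem is subexponential in both $n$ and $q$. Piecewise polynomials are the class that [7] singles out for computation. We allow the degree to be part of the input and place no divisibility condition on $\delta$. The error bound of [7] also covers arbitrary bounded integrable data, which our theorem does not.

The algorithm stores piecewise-polynomial approximations of the value functions. The main task is to prove that few pieces suffice. All probe times of a suitably chosen optimal schedule move in the same direction as the horizon grows. We use this ordering to show that joining two halves of a schedule multiplies the number of local analytic descriptions by only a polynomial factor. A second halving argument handles the spacing constraints.

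Section 2 sets out the model, Section 3 gives the algorithm, and Section 4 bounds the number of pieces. Section 5 solves exactly the piecewise-constant case used in the experiments of [7]. Sections 6 and 7 discuss related work and remaining questions.

## 2 Update and Cost Models

We use the model of [7, 8]. Updates arrive on $[0,T]$ as a Poisson process of intensity $\lambda(t)\ge0$. An update not yet seen by the client accrues cost at rate $a(t)\ge0$. Put
$$\Lambda(t)=\int_0^t\lambda,\qquad A(t)=\int_0^t a,\qquad \Psi(t)=\int_0^t\lambda A .$$
The expected cost between consecutive probes at $s$ and $f$ is
$$\overline C(s,f)=\int_s^f\lambda(t)\int_t^f a(\tau)\,d\tau\,dt=\Lambda(f)A(f)-\Psi(f)+\Psi(s)-\Lambda(s)A(f).\tag{1}$$
The scheduling problem is
$$\min\Big\{\sum_{i=1}^n\overline C(p_{i-1},p_i)\;:\;p_0=0,\quad p_n=T,\quad p_i-p_{i-1}\ge\delta\ \ (1\le i\le n)\Big\}.\tag{2}$$
We assume $n\ge2$ and $n\delta<T$, since otherwise at most one schedule is feasible.

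The input divides $[0,T]$ into $m$ intervals and lists all coefficients of the polynomials $\lambda$ and $a$ on each. These coefficients, the breakpoints, $T$, and $\delta$ are rational, with total encoding length $L$. The target error is $\epsilon=2^{-q}$ with $q\ge1$, and $B=n+L+q$. Constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the maximum norm.

Rescale time so that $T=1$. The coefficients give upper bounds $\bar\lambda,\bar a\le2^{B^{O(1)}}$ on $\lambda$ and $a$. A schedule's cost is the integral of $\lambda(t)a(\tau)$ over a subset of the unit square. Adding $\epsilon/(2\bar\lambda+2\bar a+2)$ to both functions therefore raises each cost by at most $\epsilon/2$. So it suffices to attain error $\epsilon/2$ under the assumption
$$2^{-B^{O(1)}}\le\lambda(t),\,a(t)\le2^{B^{O(1)}}.\tag{3}$$

## 3 Dynamic Programming Algorithm in Continuous Time

Set $x_i=p_i-i\delta$, $S=1-n\delta$, and $C_i(s,t)=\overline C(s+(i-1)\delta,\,t+i\delta)$. For $t\in[0,S]$, define
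$$V_k(t)=\min\Big\{\sum_{i=1}^kC_i(x_{i-1},x_i)\;:\;0=x_0\le x_1\le\dots\le x_k=t\Big\}.\tag{4}$$
The optimal value of (2) is $V_n(S)$, and for $k\ge2$,
$$V_k(t)=\min_{0\le s\le t}\{V_{k-1}(s)+C_k(s,t)\}.\tag{5}$$

Each $C_i$ is $\bar a\bar\lambda$-Lipschitz in each argument. We can raise $t$ in (4) by moving only $x_k$, and lower it by truncating all coordinates at the new value. Hence $V_k$ is $G$-Lipschitz, where $G=1+2n\bar a\bar\lambda$.

We use three standard facts.

- **(F1)** A first-order sentence over the reals, with rational coefficients and a fixed number of variables, can be decided in time polynomial in its length and maximum degree [3, 5].
- **(F2)** A semialgebraic subset of $\mathbb R^3$ of dimension at most one, defined by $O(1)$ polynomials of degree at most $D\ge2$, is a union of $D^{O(1)}$ points and smooth arcs along which every coordinate is monotone. To obtain these, take a cylindrical algebraic decomposition [3, 5] and cut its arcs at the singular points and isolated critical points of their coordinates.
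- **(F3)** A polynomial $g$ of degree at most $D$ satisfies Markov's inequality $\max_J|g'|\le 2D^2|J|^{-1}\max_J|g|$ on an interval $J$. Consequently, if $J$ is divided into at least $4D^2$ equal steps, $\max_J|g|$ is at most twice the maximum at the division points.

Let $\eta=\epsilon/(6n\,15^n)$ and $\eta_k=15^k\eta$. Given a degree bound $D$, the first procedure builds approximations $W_k$ to $V_k$. Where two pieces meet, $W_k$ takes the smaller value, so the minima below are attained.

**Algorithm 1.** Set $W_1=C_1(0,\cdot)$. For $k=2,\dots,n$, write
$$U_k(t)=\min_{0\le s\le t}\{W_{k-1}(s)+C_k(s,t)\},$$
and process the interval $J=[0,S]$ as follows.

1. At $4D^2+1$ equally spaced points spanning $J$, approximate $U_k$ within $\eta$ by integer multiples of $\eta$.
2. By linear programming, seek a polynomial $g$ of degree at most $D$ within $3\eta_{k-1}$ of these values.
3. If such a $g$ is found and $|g-U_k|\le14\eta_{k-1}$ throughout $J$, accept $g$ as $W_k$ on $J$. Otherwise, bisect $J$ and process both halves.

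The second procedure recovers a schedule.

**Algorithm 2.** Set $x_n=S$ and $x_0=0$. For $k=n,\dots,2$, take the least minimizer of $W_{k-1}(s)+C_k(s,x_k)$ on $[0,x_k]$. Round it down to a multiple of $\eta/(2G)$ to obtain $x_{k-1}$. Return $p_i=x_i+i\delta$.

**Proposition 3.** *Suppose that, for each $k$, $[0,S]$ can be divided into at most $K$ intervals, on each of which $V_k$ is within $\eta$ of a polynomial of degree at most $D$. Then Algorithms 1 and 2 use $(KDB)^{O(1)}$ bit operations. They return a feasible rational schedule of cost at most $V_n(S)+\epsilon/2$.*

*Proof.* If $|W_{k-1}-V_{k-1}|\le\eta_{k-1}$, then (5) gives $|U_k-V_k|\le\eta_{k-1}$. Step 3 then ensures $|W_k-V_k|\le\eta_k$.

Suppose that $V_k$ is within $\eta$ of a polynomial $g^*$ of degree at most $D$ on $J$. Then $g^*$ is feasible in step 2. Any other solution $g$ is within $6\eta_{k-1}$ of $g^*$ at the sample points, and hence within $12\eta_{k-1}$ on $J$ by (F3). It therefore passes step 3.

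Thus a rejected interval contains one of the assumed division points in its interior. It also has length greater than $\eta/G$, since otherwise a constant would serve as $g^*$. Each stage therefore processes $O(K\log(G/\eta))$ intervals.

The sample points and values have $(DB)^{O(1)}$ bits, and so do the polynomials obtained by linear programming. The evaluations, tests, and rounded minimizers are computed by (F1) and binary search. This gives the time bound.

Finally, Algorithm 2 maintains $0\le x_{k-1}\le x_k$ and
$$V_{k-1}(x_{k-1})+C_k(x_{k-1},x_k)\le V_k(x_k)+2\eta_{k-1}+\eta .$$
Summing over $k$ bounds the excess cost by $3n\eta_n=\epsilon/2$. □

## 4 Bounding the Number of Polynomial Pieces

A *chain* is a finite sequence of vectors that is nondecreasing in every coordinate. It is *$\theta$-separated* in a coordinate if consecutive members differ there by at least $\theta$. A *block* is a run of consecutive members.

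We will repeatedly use two observations. The common refinement of partitions into $K_1$ and $K_2$ blocks has at most $K_1+K_2$ blocks. Also, a cover by $K_1$ blocks can be trimmed to a partition into at most $K_1$ blocks.

### 4.1 Eliminating one probe time

Throughout this subsection $b\ge2$. We begin with a covering lemma in one variable.

**Lemma 4.** *Let $g$ be holomorphic with $|g|\le2^b$ on $|y|\le10$. The set $E=\{y\in[-2,2]:|g(y)|\ge2^{-b}\}$ can be covered by $O(b^3)$ intervals $J$ with the following property. Each has an associated radius $\rho\in[2^{-O(b)},1]$ such that $|J|\le\rho/1000$ and*
$$|g(y)-g(y_0)|\le|g(y_0)|/1000\qquad(y_0\in J\cap E,\ y\in\mathbb C,\ |y-y_0|\le\rho).$$

*Proof.* Take a Taylor polynomial $\tilde g$ of degree at most $d=O(b)$ that is within $10^{-4}2^{-b}$ of $g$ on $|y|\le4$. Let $\varrho(y)$ be the distance from $y$ to the zeros of $\tilde g$, capped at 1. Cauchy's bound on $\tilde g'$ gives $\varrho\ge2^{-O(b)}$ on $E$.

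For each of the $O(b)$ relevant powers of two $s$, the set $\{y\in[-2,2]:s\le\varrho(y)<2s\}$ lies in $O(d)$ intervals of length $O(s)$. Put $\rho=s/(10^4d)$. Cover this set by $O(d^2)$ intervals $J$ of length $\rho/1000$ that meet it.

For $y_0\in J$ we have $\varrho(y_0)\ge s/2$. Factoring $\tilde g$ gives, for $|y-y_0|\le\rho$,
$$|\tilde g(y)/\tilde g(y_0)-1|\le(1+2\rho/s)^d-1<3\cdot10^{-4}.$$
Adding the two Taylor errors proves the claim. □

A *$b$-patch* is a holomorphic function $H$ on a product of two discs, with real centers and radii in $[2^{-b},1]$. It must be real at real points and satisfy
$$|H|\le2^b,\qquad |\partial_1\partial_2H+\kappa|\le\kappa/2\quad\text{for some constant }\kappa\ge2^{-b}.$$
Its *core* is the set of real points in the product of the concentric closed discs of half the radii.

The next lemma eliminates the variable shared by two patches. It assumes nothing about the second derivative in that variable.

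**Lemma 5.** *Let $H_1(x,y)$ and $H_2(y,z)$ be $b$-patches, and put $\phi=\partial_y(H_1+H_2)$. Consider a chain of zeros $(x,y,z)$ of $\phi$, with $(x,y)$ and $(y,z)$ in the respective cores. Suppose that it is $2^{-b}$-separated in $y$ and in $z$.*

*Then the chain splits into $b^{O(1)}$ blocks, each of which is a singleton or admits a holomorphic function $Y(x,z)$, real at real points, such that:*

1. *$(x,Y,z)$ lies in the domain of $\phi$, and $\phi(x,Y,z)=0$;*
2. *$H(x,z)=H_1(x,Y)+H_2(Y,z)$ is an $O(b)$-patch;*
3. *every member of the block has $(x,z)$ in the core of $H$, and $y=Y(x,z)$.*

*Proof.* **Normalization.** Assign to each coordinate the radius of its disc, using the smaller of the two radii for $y$. Along the chain, each coordinate varies by at most its radius. For a small absolute constant $\sigma$, cut the chain into $O(1/\sigma)$ blocks in which each coordinate varies by at most $\sigma$ times its radius.

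Treat one such block. Put the origin at its first member, and take $\sigma$ times each radius as the unit of length. The members now lie in $[0,1]^3$. Redefine $\phi$ in these coordinates, and put $\psi=\phi_y$. If $\sigma$ is small enough, Cauchy's estimates give constants $c_1,c_2\in[2^{-O(b)},2^{O(b)}]$ such that
$$|\phi_x+c_1|\le\frac{c_1}{10},\qquad|\phi_z+c_2|\le\frac{c_2}{10},\qquad|\psi_x|\le c_1,\qquad|\psi_z|\le c_2\tag{6}$$
on the polydisc of radius 10. There we also have $|\phi|,|\psi|\le2^{O(b)}$.

Put $\xi=c_1x+c_2z$ and $\theta_0=c_22^{-b}$. Distinct members differ in $\xi$ by at least $\theta_0$.

**Members at which $\psi$ is small.** We claim that, for every $\theta\ge\theta_0$, the members with $|\psi|\le\theta$ fall into $b^{O(1)}$ groups, in each of which $\xi$ varies by at most $\theta/1000$.

It suffices to obtain variation $O(\theta)$ and then subdivide. The argument uses only $\theta\ge2^{-O(b)}$ and is symmetric in $x$ and $z$, so assume $c_1\le c_2$. Since $0\le\xi\le2c_2$, we may also assume $\theta\le c_2/100$.

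Choose a Taylor polynomial $\tilde\phi$ of degree $O(b)$ that approximates $\phi$ and its first derivatives within $\min(\theta,c_1)/100$ on $(-2,2)^3$. Its zero set $\Sigma$ in this cube is a smooth surface, because $-\tilde\phi_z\ge c_2/2$. By Sard's theorem, choose $\theta'\in(2\theta,3\theta)$ such that $\pm\theta'$ are regular values of $\tilde\phi_y$ on $\Sigma$. By (F2), the three curves
$$\Sigma\cap\{\tilde\phi_y=\theta'\},\qquad\Sigma\cap\{\tilde\phi_y=-\theta'\},\qquad\Sigma\cap\{y=1\}$$
split into $b^{O(1)}$ points and monotone arcs.

Take a member $P$ with $|\psi(P)|\le\theta$. Changing $z$ by at most $\theta/(50c_2)$ moves it onto $\Sigma$, at a point where $|\tilde\phi_y|<2\theta$. Keeping $x$ fixed, increase $y$ along $\Sigma$ until one of the three curves is reached. During this motion $|dz/dy|\le6\theta/c_2$. Thus we stay in the cube and arrive at a point $P'$ whose $z$-coordinate is within $7\theta/c_2$ of that of $P$. Group the members by the point or arc reached.

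Let $P\le Q$ be in one group, and integrate $d\tilde\phi=0$ along the arc from $P'$ to $Q'$. The term $\int\tilde\phi_y\,dy$ is $O(\theta)$. Since $x$ and $z$ are monotone on the arc, we obtain
$$\bar c_1(x_{Q'}-x_{P'})+\bar c_2(z_{Q'}-z_{P'})=O(\theta)\qquad\text{for some }\bar c_i\in[c_i/2,2c_i].$$
Replacing $P',Q'$ by $P,Q$ changes the left side by $O(\theta)$. Both terms are then nonnegative, because $P\le Q$. So each is $O(\theta)$, which proves the claim.

**Forming the blocks.** By the claim, only $b^{O(1)}$ members have $|\psi|\le\theta_0$. Make them singletons. Divide the others into $O(b)$ classes of the form $\theta/2<|\psi|\le\theta$, and divide each class into the groups given by the claim.

Fix a member $(x_*,y_*,z_*)$ of a group, and let $g(y)=\psi(x_*,y,z_*)$. By (6) and the ordering, every member $(x_0,y_0,z_0)$ of the group satisfies
$$|\psi(x_0,y,z_0)-g(y)|\le\theta/1000\qquad(|y|\le10).$$
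In particular, $\theta/3\le|g(y_0)|\le2\theta$. Lemma 4, with parameter $O(b)$, divides the group into $b^{O(1)}$ subgroups, each with a radius $\rho$.

Enlarge each subgroup to the block running from its first member $(x_0,y_0,z_0)$ to its last. Write $\psi_0=\psi(x_0,y_0,z_0)$. Then $0\le y-y_0\le\rho/1000$ on the block, and
$$|\psi(x_0,y,z_0)-\psi_0|\le|\psi_0|/100\qquad(|y-y_0|\le\rho).\tag{7}$$
For a member $(x,y,z)$, compare $\phi(x,y,z)=0$ with $\phi(x_0,y,z_0)$. Equations (6) and (7) give
$$c_1(x-x_0)+c_2(z-z_0)\le|\psi_0|\rho/800,\tag{8}$$
where both terms are nonnegative.

**Constructing the patch.** Take discs about $x_0$ and $z_0$ with radii
$$\min\{2,\,|\psi_0|\rho/(100c_1)\}\qquad\text{and}\qquad\min\{2,\,|\psi_0|\rho/(100c_2)\}.$$
For $x,z$ in these discs and $|y-y_0|\le\rho$, equations (6) and (7) imply
$$|\psi-\psi_0|\le|\psi_0|/10,\qquad|\phi-\psi_0(y-y_0)|\le|\psi_0|\rho/5.$$
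By Rouché's theorem, $\phi$ has exactly one zero $Y(x,z)$ in $|y-y_0|<\rho$. This zero is holomorphic in $(x,z)$ and real at real points. By (8), all members of the block lie in the half-discs, so they satisfy $y=Y(x,z)$.

If $\psi_0<0$, then $Y$ decreases in both real arguments, and the block must be a singleton. If $\psi_0>0$, then
$$H_{xz}=-\phi_x\phi_z/\psi$$
is within relative error $1/2$ of $-c_1c_2/\psi_0$. In the original units, the magnitude of this constant and both radii are at least $2^{-O(b)}$. Since $|H|\le2^{b+1}$, the function $H$ is an $O(b)$-patch. Trimming the blocks to a partition completes the proof. □

### 4.2 Chains of stationary schedules

We now describe (4) when each variable is confined to one polynomial piece. Let $\beta\ge n$ and $1\le r\le n$. A *$\beta$-system* consists of open intervals $I_1,\dots,I_r\subset[-1,1]$ and a function
$$F(x)=\sum_{i=1}^rf_i(x_i)-\sum_{j=2}^ru_j(x_{j-1})v_j(x_j).$$
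The real polynomials $f_i,u_j,v_j$ have degree at most $\beta$ and coefficients of magnitude at most $2^\beta$. We require $u_j'\ge2^{-\beta}$ on $I_{j-1}$ and $v_j'\ge2^{-\beta}$ on $I_j$.

The indices $j=2,\dots,r$ are called *links*. Some links are declared *constrained*, and for these we require $I_{j-1}=I_j$. The feasible set $X$ consists of the points of $\prod I_i$ with $x_{j-1}\le x_j$ at each constrained link. We write $\omega=2^{-n\beta}$. A $\beta$-system is also a $\beta'$-system for every $\beta'\ge\beta$.

Define
$$\mu_j(x)=-\sum_{i<j}\partial_iF(x),\qquad w(x)=\sum_{i=1}^r\partial_iF(x).$$
Let $e_j=\min\{\mu_j,\,x_j-x_{j-1}\}$ at a constrained link, and $e_j=\mu_j$ at any other link. A *state* is a point of $X$ at which $e_2=\dots=e_r=0$. Summation by parts gives
$$\nabla F(x)\cdot d=\sum_{j=2}^r\mu_j(x)(d_j-d_{j-1})+w(x)d_r.\tag{9}$$
Thus the states are exactly the first-order stationary points for minimizing $F$ on $X$ with $x_r$ fixed. The states with $w=0$ are exactly the stationary points when $x_r$ is free.

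Enlarge the intervals by a margin $2^{-O(\beta)}$, small enough that $u_j',v_j'\ge2^{-\beta-1}$ still hold. On this *enlarged box*, $w$ and the $e_j$ are $2^{O(\beta)}$-Lipschitz. Moreover, $e_j$ depends only on $x_1,\dots,x_j$, and increases in $x_j$ at rate at least $4^{-\beta-1}$. Induction on $j$ gives
$$\|x-x'\|\le2^{O(n\beta)}\Big(|x_1-x_1'|+\max_j|e_j(x)-e_j(x')|\Big)\tag{10}$$
on the enlarged box.

Call link $j$ *$\theta$-settled* on a chain of states if all members have $\mu_j\le\theta$, or all members have $x_j-x_{j-1}\le\theta$. Unconstrained links are always settled, since $\mu_j=0$ there.

**Lemma 6.** *There is an absolute constant $c$ with the following property. Suppose that a chain of states of a $\beta$-system is $\omega$-separated in $x_r$, and that every link is $\omega^c$-settled. Then the chain splits into $\beta^{O(\log n)}$ blocks, each admitting a polynomial map $\gamma:\mathbb R\to\mathbb R^r$ of degree $O(n\beta)$ such that*
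$$\|x-\gamma(x_r)\|\le\omega\qquad\text{for every member }x.$$

*Proof.* **Removing the constraints.** Consider the links at which some member has $\mu_j>\omega^c$. They are constrained, and their gaps are at most $\omega^c$ throughout the chain. Identify the variables joined by these links, representing each group by its last coordinate. This moves each member by at most $n\omega^c$ and preserves its last coordinate.

The reduced function is an $O(\beta)$-system, which we regard as unconstrained. Each of its functions $\mu_j$ is an original $\mu_j$ evaluated at the moved point. The reduced members therefore satisfy $|e_j|\le\theta:=2^{O(\beta)}\omega^c$. We reuse the notation $F,x,r$ for the reduced system.

For consecutive members put $d=x'-x\ge0$. Apply the mean value theorem to $\partial_iF$, for $i<r$. The signs of the mixed derivatives give
$$2^{O(\beta)}d_i\ge4^{-\beta}d_{i+1}-4\theta .$$
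Start from $d_r\ge\omega$ and work backwards. For large $c$, every coordinate is $2^{-O(n\beta)}$-separated, with an implied constant independent of $c$.

For each member, keep $x_1$ and solve $e_2=0,\dots,e_r=0$ in turn for the remaining coordinates. The monotonicity used in (10) gives a solution $\tilde x$ in the enlarged box with
$$\|\tilde x-x\|\le2^{O(n\beta)}\omega^c.\tag{11}$$
For large $c$, these corrected points still form a chain that is $2^{-O(n\beta)}$-separated in every coordinate, and $\omega/2$-separated in the last. They satisfy $\partial_iF=0$ for $i<r$.

**Joining segments.** Add a coordinate $x_0=0$, and set $u_1(s)=v_1(s)=s$. Then
$$F=\sum_{i=1}^rh_i(x_{i-1},x_i),\qquad h_i(s,t)=f_i(t)-u_i(s)v_i(t).$$
Say that a block of corrected points is *described on $[i,j]$* if it is a singleton, or if there is a holomorphic map $(x_i,x_j)\mapsto(x_i,\dots,x_j)$ with these properties:

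- Its coordinates are real at real points and bounded in modulus by 3.
- It solves $\partial_lF=0$ for $i<l<j$.
- Substituting it in $\sum_{l=i+1}^jh_l$ gives a patch.
- It reproduces every member of the block from a point of that patch's core.

For a single link, apply Lemma 4 to $u_i'$ and $v_i'$. This gives $\beta^{O(1)}$ described blocks, with $O(\beta)$-patches.

Given partitions for $[i,l]$ and $[l,j]$, take their common refinement. The interior equations hold on each side, so the function $\phi$ of Lemma 5 equals $\partial_lF$. It therefore vanishes at the members. Apply Lemma 5 and substitute $Y$ into the two maps. This gives blocks described on $[i,j]$.

Join segments along a balanced binary tree of depth $\lceil\log_2r\rceil$. The parameter $b$ starts at $O(n\beta)$ and grows by a constant factor at each level, so it remains $\beta^{O(1)}$. Each level multiplies the number of blocks by $\beta^{O(1)}$. We obtain $\beta^{O(\log n)}$ blocks described on $[0,r]$.

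**Passing to polynomials.** For a singleton, take $\gamma$ constant. Otherwise, setting $x_0=0$ gives a holomorphic map of $x_r$, bounded by 3. By separation, its disc has radius at least $\omega/2$. On the concentric disc of three quarters that radius, the map is $O(1/\omega)$-Lipschitz. It is also within $\omega/2$ there of a Taylor polynomial of degree $O(n\beta)$.

By (11), for large $c$, replacing the corrected points by the original ones in both argument and value adds error at most $\omega/2$. Repeating the identified coordinates gives $\gamma$. □

### 4.3 The spacing constraints

To apply Lemma 6, we must bound how often a link switches between a significant multiplier and a significant gap. We first compare two states.

**Lemma 7.** *Let $x\le x'$ be states of a $\beta$-system.*

*(i) We have $w(x')-w(x)\le2^{O(\beta)}(x_r'-x_r)$.*

*(ii) If $w(x)<0<w(x')$, there is a state $\hat x$ with $x\le\hat x\le x'$ and $w(\hat x)=0$.*

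*Proof.* (i) Put $d=x'-x$. Let $j$ be the largest index with $d_{j-1}>d_r$, or let $j=1$ if there is none. Then $d_j,\dots,d_r\le d_r$.

If $j$ is a constrained link, its gap at $x$ exceeds its gap at $x'$, so $\mu_j(x)=0\le\mu_j(x')$. Otherwise both values are zero. Now
$$w=\sum_{i\ge j}\partial_iF-\mu_j .$$
The sum is nonincreasing in the earlier coordinates and $2^{O(\beta)}$-Lipschitz in $x_j,\dots,x_r$. This proves (i).

(ii) Let $\hat x$ minimize $F$ on the compact set $X\cap[x,x']$. The set $X$ is closed under coordinatewise minimum $\wedge$ and maximum $\vee$. The function $F$ is submodular, since its mixed derivatives are nonpositive. For $y\in X$, two applications of submodularity give
$$F(y)\ge F\big((y\vee x)\wedge x'\big)+\big[F(y\wedge x)-F(x)\big]+\big[F(y\vee x')-F(x')\big].$$
The first term is at least $F(\hat x)$. By (9) and the signs of $w$, the linear part of each bracket is nonnegative. The displacement in each bracket is at most $\|y-\hat x\|$. Hence
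$$F(y)\ge F(\hat x)-2^{O(\beta)}\|y-\hat x\|^2 .$$
So $\hat x$ is stationary on the convex set $X$, which proves (ii). □

Let $Z(r,\beta)$ be the supremum of the lengths of chains of states along which $w$ is alternately below $-\omega$ and above $\omega$. The supremum is over all $\beta$-systems with at most $r$ variables.

This quantity controls switching at a constrained link $j$. Delete $x_j,\dots,x_r$ and the terms containing them, and replace $f_{j-1}(s)$ by $f_{j-1}(s)-\int_0^su_j'v_j$. The result is an $O(\beta)$-system. Each original state restricts to a state of this system, whose new value of $w$ is
$$-\mu_j(x)+u_j'(x_{j-1})\big(v_j(x_j)-v_j(x_{j-1})\big).$$
This value is below $-\theta$ if $\mu_j>\theta$, and above $4^{-\beta}\theta$ if $x_j-x_{j-1}>\theta$. Consequently, for $\theta$ a fixed positive power of $\omega$, any chain of states splits into at most
$$1+Z(j-1,O(\beta))\tag{12}$$
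blocks on which link $j$ is $\theta$-settled.

**Lemma 8.** *$Z(n,\beta)\le\beta^{O(\log^2n)}$.*

*Proof.* In one variable $w=f_1'$, so $Z(1,\beta)\le\beta+1$. Consider an alternating chain of length $M$ in $r\ge2$ variables.

Apply Lemma 7(ii) to each consecutive pair on which $w$ goes from negative to positive. Retain every second resulting state. This gives a chain $\mathcal Y$ of at least $(M-2)/4$ states with $w=0$. A complete negative-to-positive pair lies between any two of them. By Lemma 7(i), $\mathcal Y$ is $2^{-O(\beta)}\omega$-separated in its last coordinate.

The reflection $x_i\mapsto-x_{r+1-i}$ produces another $\beta$-system. A link with functions $(u,v)$ becomes one with functions $(-v(-s),-u(-s))$. Because $w=0$, the members of $\mathcal Y$ become states of the reflected system, with the same gaps and multipliers.

We may therefore apply (12) to $\mathcal Y$ from either end. For each link we use the shorter side, which has at most $\lfloor r/2\rfloor$ variables.

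Let $c'$ be a large absolute constant, and put $\omega_1=\omega^{c'}$. Use (12) to make every link $\omega_1^c$-settled. Then apply Lemma 6 with parameter $c'\beta$. This splits $\mathcal Y$ into at most
$$\beta^{O(\log n)}\big(1+Z(\lfloor r/2\rfloor,O(\beta))\big)\tag{13}$$
blocks, each within $\omega_1$ of a polynomial curve $\gamma$.

We show that each block has only $\beta^{O(1)}$ members. Let $E$ be the set of real $t$ such that $\gamma(t)$ lies in the enlarged box of the original $\beta$-system and
$$|w(\gamma(t))|\le\sqrt{\omega_1},\qquad|e_j(\gamma(t))|\le\sqrt{\omega_1}\quad(2\le j\le r).$$
This set is defined by $O(n)$ univariate polynomial inequalities of degree $\beta^{O(1)}$. It is thus a union of $\beta^{O(1)}$ intervals. For large $c'$, it contains the last coordinate of every member of the block.

Suppose that two members have their last coordinates in the same interval. Between them lies a state $x'$ of the original chain with $w(x')>\omega$. By continuity, some $t$ in that interval has $|\gamma_1(t)-x_1'|\le\omega_1$. Equation (10) gives $\|\gamma(t)-x'\|\le2^{O(n\beta)}\sqrt{\omega_1}$. Hence
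$$|w(x')|\le2^{O(n\beta)}\sqrt{\omega_1}<\omega$$
for large $c'$, a contradiction.

It follows that $Z(r,\beta)$ also has a bound of the form (13). This recursion has depth at most $\log_2n$. Its second parameter never exceeds $n^{O(1)}\beta=\beta^{O(1)}$, and the lemma follows. □

### 4.4 The main bound

**Proposition 9.** *Under (3), the hypothesis of Proposition 3 holds with $D=B^{O(1)}$ and $K=B^{O(\log^2n)}$. If $\delta=0$, it holds with $K=B^{O(\log n)}$.*

*Proof.* By (1), the objective of (4) is submodular. If $x$ and $x'$ are optimal for $t\le t'$, then $x\wedge x'$ and $x\vee x'$ are feasible for $t$ and $t'$ respectively. Their total cost is no larger, so both are optimal. By compactness, each $t$ has a coordinatewise least optimizer $x(t)$, and $x(t)$ is nondecreasing in $t$.

Cut $[0,S]$ at its endpoints and at every point $\tau-i\delta$ in it, where $\tau$ is a data breakpoint and $0\le i\le n$. Each coordinate of $x(t)$ passes monotonically through the cut points and the open cells between them. Thus $[0,S]$ divides into $O(mn^2)$ points and intervals, on each of which every coordinate stays at one cut point or in one cell.

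Fix such an interval of positive length. Let $l<k$ be the last index for which $x_l$ is a cut point. Then
$$V_k(t)=V_l(x_l)+F\big(x_{l+1}(t),\dots,x_k(t)\big),$$
where the first term is constant and $F$ is the cost of the remaining probes. By (1) and (3), $F$ is a $\beta_0$-system with $\beta_0=B^{O(1)}$. Its intervals are the cells, and a link is constrained when its two variables share a cell. The other order constraints hold automatically, so the optimizers are states.

If $\delta=0$ and $t>0$, an optimizer has no repeated times. Indeed, a repeated probe can be removed at no cost. Placing it inside an interval of positive length strictly lowers the cost, because $\lambda,a>0$. In this case we may declare all links unconstrained.

Take $\beta\ge\beta_0$, and consider the chain of these states for $t\in\omega\mathbb Z$. By (12) and Lemma 8, it splits into $\beta^{O(\log^2n)}$ blocks on which all links are $\omega^c$-settled. This step is unnecessary when $\delta=0$. Lemma 6 then subdivides each block into $\beta^{O(\log n)}$ blocks with polynomial curves $\gamma$.

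Let $G_0\ge G$ be a Lipschitz constant for $F$ on $[-2,2]^{k-l}$. We can take $G_0=2^{B^{O(1)}}$, independently of $\beta$. For a final block, the polynomial $g=V_l(x_l)+F\circ\gamma$ has degree at most $D=\beta^{O(1)}$. It is within $G_0\omega$ of $V_k$ at all grid points of the interval $J$ spanned by the block.

If $|J|\ge4D^2\omega$, applying (F3) to $g-V_k(\min J)$ gives $|g'|\le8D^2G_0$ on $J$. Hence
$$|g-V_k|\le10D^2G_0\omega\qquad\text{on }J.$$
A constant achieves the same bound on any shorter $J$, and on the leftover intervals of length at most $\omega$. Since $\log(1/\eta)=O(B)$, some $\beta=B^{O(1)}$ makes this error at most $\eta$. □

Combining Propositions 3 and 9 with the reduction in Section 2 proves the main result.

**Theorem 10.** *Let $\lambda$ and $a$ be nonnegative piecewise polynomials, given as in Section 2, and suppose that (2) is feasible with $n\ge2$. For every integer $q\ge1$, a deterministic algorithm finds a feasible rational schedule whose cost exceeds the optimum by at most $2^{-q}$. It uses*
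$$(n+L+q)^{O(\log^2n)}$$
*bit operations. When $\delta=0$, it uses $(n+L+q)^{O(\log n)}$ bit operations.*

## 5 An Exact Algorithm for Piecewise-Constant Data

The experiments in [7] use positive piecewise-constant functions and $\delta=0$. In that setting the value functions can be stored exactly, and the data need no perturbation.

**Proposition 11.** *Suppose that $\delta=0$, and that $\lambda$ and $a$ are positive and constant on each of $m$ intervals. Then an exact optimizer of (2) can be found with $O(mn^2)$ real arithmetic operations, comparisons, and square roots.*

*Proof.* The first three paragraphs of the proof of Proposition 9 now involve only $m+1$ cut points, so they yield $O(mk)$ intervals of $t$. On each, $F$ is quadratic, and we may again take all links unconstrained. Solving $e_2=\dots=e_r=0$ in turn expresses every variable as an affine function of the first. The last variable is $t$, which is nonconstant, so all variables are affine in $t$. Thus $V_k$ has $O(mk)$ quadratic pieces.

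Truncating a schedule shows that $V_{k-1}$ is nondecreasing. Formula (1) is also nonnegative when $s>f$. Hence no $s>t$ improves on $s=t$ in (5), and
$$V_k(t)=\Lambda(t)A(t)-\Psi(t)+R(A(t)),\qquad R(y)=\min_{0\le s\le1}\{V_{k-1}(s)+\Psi(s)-y\Lambda(s)\}.$$

Divide $[0,1]$ into $O(mk)$ consecutive closed intervals $J_j$ on which $V_{k-1}+\Psi$ is quadratic and $\Lambda$ is affine. Let $R_j$ be the minimum restricted to $J_j$. It has at most three quadratic pieces, and its slopes lie in $-\Lambda(J_j)$. Therefore $R_j-\min_{i<j}R_i$ is nonincreasing.

Inserting $R_j$ into the lower envelope thus replaces only a final segment. Scan the envelope from the right, discarding dominated pieces and solving a quadratic equation at the crossing. Each piece is discarded at most once, so computing $R$ takes $O(mk)$ operations. Composing with $A$ and merging adjacent identical pieces gives $V_k$ within the same bound.

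Summing over $k$ gives $O(mn^2)$. Backtracking through (5) takes a further $O(mk)$ operations at stage $k$. □

## 6 Related Work

The cost model is due to Gal and Eckstein [8]. Problem (2) and the grid form of recursion (5) come from [7]. For $\delta=0$, the grid problem is a fixed-link shortest path problem with Monge weights, to which the algorithm of Chi and Lian [4] applies. Reznik [12] studies the same kind of staircase objective in video streaming, and computes optima on a lattice. Bach [2] treats submodular minimization under order constraints by discretization, including schemes that exploit smoothness.

Del Pia and Khajavirad [6] use exact piecewise-quadratic value functions for box-constrained quadratic programs on trees. Gardiner and Lucet [9] give convex hull algorithms for univariate piecewise-quadratic functions. Proposition 11 follows these lines, and its scan is the dual form of a convex hull scan. What it adds is the piece count for the monitoring problem. For data of higher degree, the value functions are no longer piecewise quadratic, which is why Theorem 10 needs a different argument.

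Several ideas in Section 4 have earlier sources. Monotonicity of submodular minimizers is due to Topkis [13]. Ordered stationary configurations are central to Aubry–Mather theory [1], and Lemma 7(ii) is a form of the classical sub- and supersolution argument. Joining segments by eliminating a stationary variable is standard in the renormalization of area-preserving maps [11]. Lemma 4 is a covering of the kind used in analytic parametrization [14]. The halving in Lemma 8 recalls Gusfield's bound for parametric shortest paths [10]. The main new step is Lemma 5, which bounds the number of analytic descriptions along any increasing chain, even where elimination is singular.

## 7 Conclusion

For piecewise-polynomial data, the continuous-time monitoring problem can be solved to additive error $2^{-q}$ in time quasi-polynomial in $n$, $L$, and $q$. This holds for every feasible spacing $\delta$. For positive piecewise-constant data and $\delta=0$, it can be solved exactly with $O(mn^2)$ real operations.

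Theorem 10 is an asymptotic result, and we have not implemented its algorithm. At coarse accuracy, a grid method has the better running-time bound. We do not claim that our exponents are best possible. In particular, we leave open whether polynomial time in $n+L+q$ is attainable for $\delta=0$ and general piecewise-polynomial data.
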